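# Grouping Words with an Elementary Entropy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing words by groups shrinks a vocabulary, and the unigram entropy of the groups measures how much information survives. Chubarian et al. (2021) form $C$ groups by local search and state that, for every $\varepsilon>0$, their algorithm is a polynomial-time $\frac{C-1}{4C+4\varepsilon C}$-approximation to the maximum entropy. Their proof relies on a general theorem about non-monotone submodular maximization over matroids. We give a self-contained proof of less than a page, for the same algorithm, from the concavity of $-x\log x$. It yields the larger ratio $\frac{(C-1)^2}{C(2C-1+\varepsilon)}$, which tends to $1/2$ as $C$ grows. As in the earlier analysis, the running time counts an entropy evaluation as one step.

## 1 Introduction

A large vocabulary is costly for an NLP model. One remedy is to map each word to one of $C$ groups while keeping the group frequencies as even as possible. Chubarian et al. (2021) do this by maximizing unigram entropy. Their algorithm makes small changes to a partial grouping until none helps by much, and then places all leftover words in one group.

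The analysis is heavier than the algorithm. It encodes groupings as a matroid, verifies that entropy is submodular, and invokes a theorem of Lee et al. (2009). That theorem in turn needs a matroid exchange property, an inequality for approximate local optima, and an argument combining two searches. This suggests a question:

*"Can the guarantee be read directly from the stopping rule?"*

The obstacle is that a group may lose entropy when it gains words. Consider the text "dogs chase other dogs", whose three words have frequencies $\frac12,\frac14,\frac14$. A group of frequency $x$ contributes $-x\log_2x$ bits, so {dogs} contributes $0.5$. After a merge with {chase}, or with {other}, it contributes only about $0.31$. One merge therefore cannot serve as an upper bound on the value of {dogs}. The two merges together can, since $0.31+0.31\ge0.5$.

This always happens. If a set of words is merged with each of $C$ disjoint groups in turn, the resulting contributions add up to at least $C-1$ times its own. The algorithm already maintains $C$ disjoint groups, and its stopping rule bounds what each of them can gain in a merge. We apply these two facts to the groups of an optimal solution and add up the results.

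This note makes two contributions:

1. *A direct proof.* We prove the theorem of Chubarian et al. (2021), including its running time, for their unchanged algorithm. The proof has two lemmas of a few lines each and uses no outside theorem (§4, Appendix B).
2. *A better ratio.* The same calculation replaces $\frac{C-1}{4C+4\varepsilon C}$ by $\frac{(C-1)^2}{C(2C-1+\varepsilon)}$ (§3).

## 2 Related work

The closest work is Theorem 1 of Chubarian et al. (2021), and we know of no other proof of it. The algorithm is theirs, and so is the estimate for the leftover words in Step 3 of our proof. What we replace is the reduction to Lee et al. (2009), together with the theorem it invokes.

That reduction also leaves a gap. For one matroid, the ratio $\frac{1}{4(1+\varepsilon)}$ of Lee et al. (2009, Theorem 4 of the arXiv version) concerns the better of two searches, the second of which excludes the elements chosen by the first. The grouping algorithm, as printed, searches once. For general non-negative submodular functions, one search has no constant ratio.[^1] Our proof covers the single search.

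Our ingredients have well-known counterparts in submodular optimization. Summing stopping conditions over an optimal solution and counting multiplicative improvements are standard in local search (Fisher et al., 1978; Lee et al., 2009). Shares that cover marginal losses and add up to the objective appear in the utility systems of Vetta (2002). The inequality for merges with disjoint sets is a special case of a sampling lemma of Buchbinder et al. (2014), which Feldman et al. (2020) apply to disjoint greedy solutions. Our point is that the groups of one solution already supply the disjoint sets, and that for entropy every step reduces to a short scalar calculation.

Other algorithms achieve better ratios. Cicalese et al. (2018) show that maximizing the entropy over groupings of all words is strongly NP-hard, and they obtain a ratio of $10/11$ by Huffman merging. Feldman (2015) gives a randomized $\left(1-(1-1/C)^{C-1}\right)$-approximation for dividing items among $C$ players with the same non-negative submodular utility. Neither result analyzes the local search considered here.

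[^1]: Take arcs $u_1v,\dots,u_rv$ of weight 1 and an arc $vz$ of weight 2, and maximize the weight of the arcs leaving a vertex set, with no constraint. The search starts and stops at $\{v\}$, of value 2, while $\{u_1,\dots,u_r\}$ has value $r$.

## 3 Algorithms for Entropy-Based Grouping

### 3.1 Unigram Entropy

Let $\mathbb V$ be a vocabulary of $n$ words with relative frequencies $F_w\ge0$ that sum to 1. For $A\subseteq\mathbb V$, put $F(A)=\sum_{w\in A}F_w$. Logarithms are to base 2, and $0\log\frac10=0$. The function

$$G(x)=x\log\frac1x$$

is concave and non-negative on $[0,1]$. We abbreviate $G(F(A))$ to $G(A)$ and call it the *partial entropy* of $A$.

A *partial grouping* $\gamma=(S_1,\dots,S_C)$ is a list of disjoint, possibly empty, subsets of $\mathbb V$. It is a *grouping* if every word belongs to some $S_i$. Its *unigram entropy* is

$$H(\gamma)=\sum_{i=1}^C G(S_i).$$

Let $H^*$ be the largest entropy of a partial grouping. Every grouping has entropy at most $H^*$, so a guarantee against $H^*$ also holds against the best grouping.

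### 3.2 Local Search and Completion

Algorithms 1 and 2 restate Algorithms 4 and 5 of Chubarian et al. (2021). The search uses three kinds of update:

1. Insert an ungrouped word into a group.
2. Delete a word from its group.
3. Delete a word $v$ from its group, then insert an ungrouped word $w$ into a group. The choice $w=v$ is allowed and moves $v$.

**Algorithm 1** Local search

```
Input: words V, frequencies F_w, number of groups C, precision ε > 0
Output: partial grouping γ'
1: δ ← ε/(Cn)^4
2: Choose a word w0 that maximizes G(F_w)
3: γ' ← ({w0}, ∅, ..., ∅)
4: while some update gives entropy greater than (1+δ)H(γ') do
5:     Apply one such update to γ'
6: return γ'
```

**Algorithm 2** Entropy-based grouping

```
Input: as in Algorithm 1
Output: grouping γ
1: Run Algorithm 1 to obtain γ' = (S_1, ..., S_C)
2: Choose an index i that minimizes G(S_i)
3: Add all ungrouped words to S_i, and call the result γ
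4: return γ
```

Ties and choices among updates may be resolved arbitrarily. Running time is measured in the value-oracle model of Lee et al. (2009), on which the original claim rests: evaluating or comparing entropies takes one step.

**Theorem 1.** *For all word frequencies, every integer $C\ge1$ and every $\varepsilon>0$, Algorithm 2 runs in time polynomial in $n$, $C$ and $1/\varepsilon$, and returns a grouping $\gamma$ with*

$$H(\gamma)\;\ge\;\frac{(C-1)^2}{C(2C-1+\varepsilon)}\,H^*\;\ge\;\frac{C-1}{4C+4\varepsilon C}\,H^*.$$

The last expression is the guarantee stated by Chubarian et al. (2021). Section 4 explains the argument, and Appendix B proves it in full.

## 4 Entropy Maximization via Concavity

The first lemma is the scalar form of diminishing returns. Adding several amounts to a group at once gains no more than the total gain from trying each amount separately.

**Lemma 1.** *If $c,x_1,\dots,x_r\ge0$ and $c+\sum_jx_j\le1$, then*

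$$G\Big(c+\sum_jx_j\Big)-G(c)\;\le\;\sum_j\big[G(c+x_j)-G(c)\big].$$

For example, $c=\frac12$ and $x_1=x_2=\frac14$ give $G(\frac12)\le2G(\frac34)$, because $G(1)=0$. This is the inequality for "dogs" in §1.

Next, we divide the entropy of a partial grouping $(S_1,\dots,S_C)$ among its words. The *share* of a word $w$ is

$$h_w=F_w\log\frac1{F(S_j)}\quad\text{if }w\in S_j,\qquad h_w=0\quad\text{if }w\text{ is ungrouped}.$$

Shares are non-negative, and they add up to the entropy of the partial grouping.

**Lemma 2.** *Let $\gamma'=(S_1,\dots,S_C)$ be the output of Algorithm 1, with shares $h_w$. For every $i$ and every word $w\notin S_i$,*

$$G(S_i\cup\{w\})-G(S_i)\;\le\;h_w+\delta H(\gamma').$$

The reason is that a departing word costs its group at most its share. In the grouping {dogs}, {chase, other}, the three shares are $\frac12,\frac14,\frac14$, while deleting the respective words costs $\frac12,0,0$. If a word could gain much more than its share in another group, the search would have moved it.

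*Proof sketch for Theorem 1.* Merge each optimal group with each group of $\gamma'$. By Lemma 1, these $C^2$ merged sets have total partial entropy at least $(C-1)H^*$. By Lemmas 1 and 2, the same total is at most $(2C-1+\varepsilon)H(\gamma')$. Placing the leftover words then loses at most a $1/C$ fraction of $H(\gamma')$. The search is short because its entropy can grow by a factor of at most $n$. □

## 5 Conclusion

The guarantee for entropy-based word grouping follows from one concavity inequality and the algorithm's stopping rule. Comparing every optimal group with every computed group removes the need for matroids and for a second search. It also raises the limiting ratio for large $C$ from $\frac1{4(1+\varepsilon)}$ to $\frac12$. We do not claim that this ratio is tight.

## Appendix A Used notation

- $\mathbb V$, $n$: the vocabulary and its size
- $C$: the number of groups
- $F_w$, $F(A)$: the frequency of a word and of a set of words
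- $G(A)$: the partial entropy of a set $A$
- $\gamma'=(S_1,\dots,S_C)$, $\gamma$: the outputs of Algorithms 1 and 2
- $H'$, $H^*$: the entropy of $\gamma'$ and the optimal entropy
- $h_w$: the share of a word $w$
- $\delta=\varepsilon/(Cn)^4$: the improvement threshold

## Appendix B Omitted proofs

*Proof of Lemma 1.* Let $s=\sum_jx_j$. If $s=0$, both sides vanish. Otherwise $c+x_j=(1-\frac{x_j}s)\,c+\frac{x_j}s\,(c+s)$, so concavity gives

$$G(c+x_j)-G(c)\ge\frac{x_j}{s}\big[G(c+s)-G(c)\big].$$

Sum over $j$. □

*Proof of Lemma 2.* If $w$ lies in a group of frequency $c$, deleting it costs at most $h_w$, because

$$G(c-F_w)\ge(c-F_w)\log\frac1c=G(c)-h_w.$$

Moving $w$ to $S_i$ is an update of kind 3 with $v=w$, or of kind 1 if $w$ is ungrouped. In both cases the entropy changes by at least $G(S_i\cup\{w\})-G(S_i)-h_w$. Since the search has stopped, this change is at most $\delta H(\gamma')$. □

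*Proof of Theorem 1.*

**Step 1: running time.** The search starts with entropy $H_0=\max_wG(F_w)$. A group containing $w$ has frequency at least $F_w$, so in any partial grouping each share satisfies $h_w\le G(F_w)\le H_0$. The entropy therefore never exceeds $nH_0$. After $T\ge1$ updates it is greater than $(1+\delta)^TH_0$. This forces $H_0>0$ and

$$T<\frac{\ln n}{\ln(1+\delta)}\le\Big(1+\frac{(Cn)^4}{\varepsilon}\Big)\ln n.$$

Each round examines $O(Cn^2)$ updates, and placing the leftover words takes $O(n+C)$ steps. The total time is polynomial.

**Step 2: the entropy after the search.** Let $\gamma'=(S_1,\dots,S_C)$ have entropy $H'$ and shares $h_w$. Fix any $O\subseteq\mathbb V$. The sets $O,\,S_1\setminus O,\dots,S_C\setminus O$ are disjoint, so Lemma 1 applies with $c=F(O)$ and $x_i=F(S_i\setminus O)$. Its left side is at least $-G(O)$, because $G\ge0$. Rearranging,

$$(C-1)\,G(O)\le\sum_{i=1}^CG(O\cup S_i).\tag{1}$$

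Now apply Lemma 1 with $c=F(S_i)$ and the frequencies of the words in $O\setminus S_i$, and bound each term by Lemma 2:

$$G(O\cup S_i)\le G(S_i)+\sum_{w\in O\setminus S_i}(h_w+\delta H').\tag{2}$$

Substitute (2) into (1). A grouped word lies outside exactly $C-1$ of the sets $S_i$, and an ungrouped word has share 0. Hence

$$(C-1)\,G(O)\le H'+(C-1)\sum_{w\in O}h_w+C|O|\delta H'.\tag{3}$$

Sum (3) over the $C$ disjoint groups $O$ of an optimal partial grouping. Their shares total at most $H'$, and their sizes total at most $n$. Since $Cn\delta\le\varepsilon$, we obtain

$$(C-1)H^*\le CH'+(C-1)H'+Cn\delta H'\le(2C-1+\varepsilon)H'.\tag{4}$$

**Step 3: the leftover words.** Algorithm 2 changes at most one group. Its partial entropy was the smallest, hence at most $H'/C$, and it remains non-negative. Together with (4), this gives

$$H(\gamma)\ge\frac{C-1}{C}\,H'\ge\frac{(C-1)^2}{C(2C-1+\varepsilon)}\,H^*.$$

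For $C=1$, both ratios in the theorem are 0. For $C\ge2$, the second inequality of the theorem follows from

$$2C-1+\varepsilon\le(3+\varepsilon)(C-1)\le(4+4\varepsilon)(C-1).\qquad\square$$
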